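# Test-Time Compute Games with Price Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Providers of large language models (LLMs) bill by the token and also decide how many tokens to generate. Recent work shows that, at fixed token prices, they use more test-time compute than is socially optimal. We determine how much of this inefficiency survives when providers also choose their prices. Let $\kappa$ be the fraction of attainable value that even a social planner gives up because compute is costly. If providers post one price each and then choose compute task by task for rational users, every equilibrium gives up at most a fraction $\sqrt{8\kappa}$, whatever the number of providers. We find the exact worst case for every $\kappa$. We then allow arbitrary private valuations, with price and compute chosen together. Waste from excess compute is at most half of a provider's revenue, and at most $1/e$ of it if the provider knows the valuations. Both constants are tight. Finally, a price floor is the best price regulation in the worst case, whereas banning useless compute can destroy almost all welfare.

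## 1 Introduction

Test-time compute improves the answers of an LLM, and users pay for it token by token. A provider that earns a margin on each token therefore gains from reasoning for longer than a query requires. Artola Velasco et al. (2026) formalized this incentive as a *test-time compute game*, showed that its equilibria can be inefficient, and proposed replacing the market with an auction.

In their game, token prices are given. This leaves open whether the inefficiency comes from paying per token or from holding prices fixed. Consider a provider that faces two kinds of queries:

| | Share of queries | Value of an answer | Compute needed |
|---|---|---|---|
| Easy | 90% | \$1 | \$0.01 |
| Hard | 10% | \$1 | \$0.10 |

The optimal welfare is \$0.981 per query. If tokens are priced 25% above cost, the provider spends \$0.80 on every query in order to bill \$1, and welfare falls to \$0.20. If it can choose its price, it charges ten times cost and spends \$0.10 on every query, and welfare is \$0.90. Some waste remains because one price has to fit all queries.

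A provider pays for the compute it wastes, so it would rather collect the same bill through a higher price. We show that this force limits inefficiency in every market, and we measure it exactly.

**Our contributions.** We add the choice of a token price to test-time compute games and prove the following.

1. We find the exact worst-case equilibrium loss as a function of $\kappa$. The price of anarchy is bounded independently of the number of providers and tends to one as $\kappa\to0$. We also give bounds for boundedly rational users.
2. For arbitrary private valuations and any monotone choice rule, we find the exact worst-case waste at each profit margin. It never exceeds half of revenue.
3. A price floor lowers the worst-case loss to $(1+o(1))\sqrt{2\kappa}$, which no choice of prices can improve. With $k$ prices per provider, the optimal order is $\kappa^{k/(k+1)}$.
4. A perfectly enforced ban on useless compute can reduce welfare by an unbounded factor, however small $\kappa$ is.

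**Further related work.** The closest work is that of Artola Velasco et al. (2026), whose game is our second stage. They give an approximate lower bound on the price of anarchy at fixed prices and estimate it in simulations. Rontogiannis et al. (2026) study a sequential auction with learning. Mahmood (2024) studies price competition across tasks, and Bergemann et al. (2025) study a monopolist's optimal menu. Gundogan et al. (2026) let one provider set a price and a default reasoning budget, and Feng and Stiller (2026) compare metered and fixed billing. Other work identifies and audits token inflation (Artola Velasco et al., 2025; Chen et al., 2026). We know of no earlier worst-case welfare guarantee for competing providers that choose both price and compute.

Overuse of inputs under a fixed rate of return goes back to Averch and Johnson (1962). In markets for expert services, it is known that cheating or overtreatment can serve as price discrimination (Dulleck and Kerschbamer, 2003; Fong, 2005). The same force drives our result on bans.

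Our proofs use randomized deviations, as in the smoothness literature (Syrgkanis and Tardos, 2013; Roughgarden, 2015). They compare the market with a handicapped planner, in the spirit of Roughgarden and Tardos (2002). With one informed provider, the extremal markets reduce to equal-revenue distributions. The resulting formulas, $\Lambda_1$ and $m\ln(1/m)$ below, are familiar from monopoly pricing (Carrasco et al., 2018; Condorelli and Szentes, 2020).

## 2 A Game-Theoretic Model of Prices and Test-Time Compute

There are $N$ providers and a probability distribution over tasks $t$. We measure compute by its cost to the provider. Spending $x\ge0$ on task $t$, provider $i$ delivers quality $q_{i,t}(x)\ge0$, in units of money. The quality curves are measurable, and nondecreasing and right-continuous in $x$. We assume concavity only where stated, and we usually omit $t$. Let
$$Q_t=\max_i\sup_x q_{i,t}(x),\qquad Q=\mathbb E[Q_t]\in(0,\infty).$$
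Thus $Q$ is the welfare attainable if compute were free.

**Prices.** In the first stage, each provider posts one token price for all tasks. We describe it by the *cost ratio* $a_i\in[0,1]$, the cost of a token divided by its price. A bill $P$ then corresponds to compute $a_iP$, profit $(1-a_i)P$ and user value $V_i=q_i(a_iP)-P$. The ratio $a_i=0$ is the limit of a very high price. The *best offer* of provider $i$ at ratio $a$ is
$$V_i^*(a)=\max_{P\ge0}\{q_i(aP)-P\},$$
which is nondecreasing in $a$. Abstention is option $0$, with value $V_0=V_0^*=0$ and no bill.

**Compute.** In the second stage, providers observe the prices and choose a bill, or equivalently a compute level, for each task. We use the two user models of Artola Velasco et al. (2026).

*Perfectly rational users* take the highest value. Let $R$ be the second highest of the $N+1$ best offers. The task goes to an option with the highest best offer, at the largest bill that leaves the user a value of $R$. This is an equilibrium in which all other providers make their best offers, and it is the continuous counterpart of Theorem 2 of that paper. If the highest best offers tie, the user is indifferent, and we allow any tied option and any bill at which it offers $R$.

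*Boundedly rational users* choose option $i$ with probability $s_i=e^{\beta V_i}/\sum_{k=0}^Ne^{\beta V_k}$. The bills form a pure equilibrium in which each provider maximizes its revenue $s_iP_i$, and hence its profit.

In both cases, any measurable and possibly random selection among the allowed outcomes is permitted.

**Equilibrium and welfare.** Let $D_i(\mathbf a)$ be the expected revenue of provider $i$ on a task. Its utility is $U_i(\mathbf a)=(1-a_i)\,\mathbb E_t[D_i(\mathbf a)]$. An *equilibrium* is a correlated equilibrium of the first stage. That is, it is a distribution over $\mathbf a$ under which no provider gains by replacing $a_i$ with a function of $a_i$. Pure and mixed Nash equilibria are special cases.

**Proposition 1.** *With finitely many tasks and concave quality curves, a mixed Nash equilibrium exists under either user model, for some selection of second-stage outcomes.*

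All proofs are in Appendix A.

The welfare $W$ is the expected sum of user value and provider utilities. For $B\in(0,1]$, let
$$W^*(B)=\mathbb E\big[\max_iV_i^*(B)\big]=\mathbb E\big[\max_{i,x}\{q_i(x)-x/B\}\big].$$
This is the welfare of a planner whose compute is $1/B$ times as expensive. The optimal welfare is $W^*=W^*(1)$. We call
$$\kappa=1-W^*/Q\qquad\text{and}\qquad 1-W/Q$$
the *compute burden* of the market and the *loss* of the equilibrium. The burden is the planner's own loss. It counts both the compute that the planner buys and the quality that it forgoes.

Since $q-x=B(q-x/B)+(1-B)q$, we have
$$V_i^*(1)\le B\,V_i^*(B)+(1-B)\sup_x q_i(x),\qquad\text{and so}\qquad W^*(B)\ge(1-\kappa/B)\,Q.\tag{1}$$

## 3 Social Welfare under Price Competition

At fixed prices, a small burden guarantees nothing. A single provider with $q\equiv1$ and ratio $a$ has $\kappa=0$ and loss $a$.

To describe what happens when prices are chosen, define
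$$\ell(a)=\frac1a\ln\frac1{1-a},\qquad h(a)=(1-a)\ell(a)=1-\sum_{n\ge1}\frac{a^n}{n(n+1)},$$
with $h(0)=1$ and $h(1)=0$. For $\gamma,a\in[0,1]$, let
$$\Phi(\gamma,a)=\Delta-\gamma\ln\Big(1+\frac\Delta\gamma\Big),\qquad\text{where }\Delta=(1-\gamma)(1-h(a)),$$
with $\Phi=\Delta$ at $\gamma=0$. Finally, let
$$\Lambda(\kappa)=\max\{(1-\gamma)a:\ \Phi(\gamma,a)\le\kappa\}.$$

**Theorem 2.** *With perfectly rational users, every equilibrium of every market has loss at most $\Lambda(\kappa)\le\sqrt{8\kappa}$. Hence, for $\kappa<1$,*
$$\frac{W^*}{W}\le\frac{1-\kappa}{1-\Lambda(\kappa)}.$$
*This bound is $1+(1+o(1))\sqrt{8\kappa}$ as $\kappa\to0$, and $(1+o(1))\ln\frac1{1-\kappa}$ as $\kappa\to1$.*

The proof rests on a deviation that works for all tasks at once. If a provider draws its ratio uniformly from $[0,B]$, its expected revenue on each task is at least the amount by which $V_i^*(B)$ exceeds every competing best offer. We apply this to the efficient provider for a task and to the actual winner. A winner with a low price needs a wider range, so the deviation depends on the provider's own price.

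The bound is exact for every $\kappa$.

**Theorem 3.** *For every $\kappa\in(0,1)$ and $\varepsilon>0$, there is a market with two providers, concave quality curves and burden at most $\kappa$ that has a pure equilibrium with finite prices and loss at least $\Lambda(\kappa)-\varepsilon$.*

For small $\kappa$, this market has a concise, expensive provider and a verbose, cheap one. The first could undercut the second, but prefers to keep a high price for its captive tasks. The whole loss is spending on compute. The market can therefore spend about $\sqrt{8/\kappa}$ times as much on compute as the planner, even though its welfare is close to optimal.

We now turn to boundedly rational users. If their randomness is error, welfare is $W$ as above. If it reflects private Gumbel tastes, a user facing values $\mathbf v$ obtains
$$M(\mathbf v)=\frac1\beta\ln\Big(1+\sum_{i=1}^Ne^{\beta v_i}\Big).$$
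For that reading, let $\widehat W$ be the expectation of $M(\mathbf V)$ plus provider utilities. Define $\widehat Q$, $\widehat W^*(B)$ and $\widehat\kappa$ by replacing $\max_i$ with $M$.

**Theorem 4.** *With concave quality curves and any $\beta\in(0,\infty)$, every equilibrium satisfies*

*(i)* $\ 1-\dfrac WQ\le\sqrt{8\kappa}+\dfrac4{\beta Q}\Big(3+\ln\big[(N+1)(1+\beta NQ)\big]\Big)$;

*(ii)* $\ \widehat W^*/\widehat W\le C\big(1+\ln\frac1{1-\widehat\kappa}\big)$, *for a universal constant $C$.*

## 4 Wasted Compute with Arbitrary Users

So far, providers have known how users value quality, up to logit noise. If valuations are arbitrary and private, even an ordinary monopolist can lose almost all welfare by excluding buyers. We can still bound the loss that is specific to test-time compute.

We use the normal form in this section. A user $u$ is drawn from an arbitrary population and has quality curves $q_{i,u}$. Each provider observes an arbitrary signal about $u$. Simultaneously, each chooses a ratio $a_i$ and a bill for every signal. The user selects provider $i$ with probability $s_{i,u}(V_1,\dots,V_N)$. We assume only that this probability is nondecreasing in $V_i$, which allows brand loyalty, mistakes and any level of rationality.

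The *waste* from serving a user with compute $x$ is the welfare that could be gained by computing less:
$$\omega=\max_{x'\le x}\{q_{i,u}(x')-x'\}-\big(q_{i,u}(x)-x\big).$$
Let $\Omega_i=\mathbb E[s_{i,u}\,\omega]$ be the provider's total waste.

**Theorem 5.** *In any correlated equilibrium, suppose provider $i$ has expected revenue $G\in(0,\infty)$ and expected profit $mG$. Then*

*(i)* $\ \Omega_i\le2(\sqrt m-m)\,G\le G/2$;

*(ii) if its signal determines $q_{i,u}$, then $\Omega_i\le m\ln(1/m)\,G\le G/e$.*

*For every $m\in(0,1)$, the first inequality of each part holds with equality in some market.*

These bounds use only revenue and profit. At a price 25% above cost we have $m=0.2$. If that price is imposed, waste can reach 80% of revenue. If an informed provider chose it, waste is below 33%. Moreover, as competition drives margins to zero, the share of revenue that is wasted also goes to zero.

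## 5 Regulating Prices and Compute

We return to the two-stage game with perfectly rational users, and take $\kappa\in(0,1)$. A *price floor* requires $a_i\le B$ for all $i$, where $B\in(0,1)$. Let $\Lambda_1(\kappa)$ be the root $L\in(0,1)$ of
$$L+(1-L)\ln(1-L)=\kappa,$$
so that $\Lambda_1(\kappa)\sim\sqrt{2\kappa}$ as $\kappa\to0$.

**Theorem 6.** *Under the floor $B$, every equilibrium satisfies $W\ge W^*(B)/\ell(B)$. For $B=\Lambda_1(\kappa)$, the loss is at most $\Lambda_1(\kappa)$. A single provider meets this bound without a floor. Conversely, in some market with burden $\kappa$, every price has loss at least $\Lambda_1(\kappa)$.*

For small $\kappa$, competition thus doubles the worst-case loss, and a floor removes the doubling. A regulator who does not know $\kappa$ can require prices of at least twice cost. This guarantees 72% of the welfare of a planner who pays twice as much for compute.

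To do better, providers need more prices. Suppose each lists $k$ ratios. Its best offer is the one at its largest ratio, and the winner of a task uses the most profitable listed ratio and bill that leave the user $R$.

**Theorem 7.** *With $k$ prices per provider, all subject to the floor $B=\kappa^{1/(k+1)}$, every equilibrium has loss at most $2\kappa^{k/(k+1)}$. In some market with burden at most $\kappa$, every list of $k$ prices has loss at least $\kappa^{k/(k+1)}/(k+1)$.*

In particular, $\lceil\log_2(1/\kappa)\rceil$ prices bring the loss down to at most $4\kappa$, with no auction and no verification of quality.

One could instead regulate compute directly. Under a *ban on useless compute*, a provider may spend $x$ only if $q_i(x')<q_i(x)$ for all $x'<x$.

**Theorem 8.** *For every $\kappa,\varepsilon\in(0,1)$, there is a market with one provider and burden at most $\kappa$ in which every equilibrium under the ban has $W\le\varepsilon Q$.*

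Extra tokens let a provider charge more for valuable tasks while still serving the others. Under the ban, it may serve only the most valuable tasks. By Theorem 2, a ban can gain at most $\sqrt{8\kappa}\,Q$, while it can lose nearly all of $Q$.

## 6 Discussion and Limitations

**Model.** Compute is continuous and has a constant unit cost. With only a few compute levels, providers cannot adjust their bills freely, and our bounds need not hold. Theorem 2 assumes that the quality curves are commonly known in the second stage. Theorem 5 drops this assumption, but bounds only the loss from excess compute.

**Scope of the results.** We prove existence of equilibria only in the setting of Proposition 1. The constants in Theorem 4 are not optimized. The tight example for Theorem 5(i) uses non-concave curves. We have not estimated $\kappa$ for real workloads.

**Distribution of welfare.** High welfare need not benefit users. The auction of Artola Velasco et al. (2026) gives a user the second highest of the values $V_i^*(1)$, which is at least $R$. Our results limit its gain in total welfare to $(\Lambda(\kappa)-\kappa)Q$, but its gain for users may be larger.

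## 7 Conclusions

When providers choose their token prices, the inefficiency of paying per token obeys tight bounds that do not depend on the number of providers. With informed providers, the worst-case loss is of the order of the square root of the planner's loss. With arbitrary users, waste is at most half of revenue. Price floors and price tiers improve the welfare guarantee, while a ban on useless compute can remove it.

## References

- A. Artola Velasco, D. Rontogiannis, S. Tsirtsis and M. Gomez-Rodriguez. Test-time compute games. arXiv:2601.21839, 2026.
- A. Artola Velasco, S. Tsirtsis, N. Okati and M. Gomez-Rodriguez. Is your LLM overcharging you? Tokenization, transparency, and incentives. arXiv preprint, 2025.
- H. Averch and L. Johnson. Behavior of the firm under regulatory constraint. *American Economic Review*, 1962.
- D. Bergemann, A. Bonatti and A. Smolin. The economics of large language models: Token allocation, fine-tuning, and optimal pricing. arXiv preprint, 2025.
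- V. Carrasco, V. Farinha Luz, N. Kos, M. Messner, P. Monteiro and H. Moreira. Optimal selling mechanisms under moment conditions. *Journal of Economic Theory*, 2018.
- L. Chen et al. The more it says, the more you pay: A black-box audit of provider-side token inflation in LLM services. arXiv:2609.20370, 2026.
- D. Condorelli and B. Szentes. Information design in the holdup problem. *Journal of Political Economy*, 2020.
- U. Dulleck and R. Kerschbamer. Price discrimination in markets for experts' services. University of Vienna Working Paper 0312, 2003.
- C. Feng and B. Stiller. Who pays for thinking? Billing hidden reasoning tokens in model cloud contracts. arXiv:2610.35338, 2026.
- Y.-F. Fong. When do experts cheat and whom do they target? *RAND Journal of Economics*, 2005.
- A. B. Gundogan, Y. Turkmen and M. Bastopcu. Keep, customize, or exit: Default design and token pricing in LLM reasoning services. arXiv:2608.13315, 2026.
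- R. Mahmood. Pricing and competition for generative AI. *NeurIPS*, 2024.
- D. Rontogiannis, A. Artola Velasco and M. Gomez Rodriguez. Learning the cost of reliable inference. arXiv:2609.28322, 2026.
- T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 2015.
- T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 2002.
- L. Simon and W. Zame. Discontinuous games and endogenous sharing rules. *Econometrica*, 1990.
- V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. *STOC*, 2013.

## A Deferred Proofs

### A.1 Proof of Proposition 1

**Lemma 9.** *Let $\beta<\infty$ and let $q_i$ be concave. If a second-stage best response of provider $i$ has share $s_i\le1/2$, then $V_i\ge V_i^*(a_i)-2/\beta$.*

*Proof.* Let $P>0$ be the bill, let $P^*$ attain $V_i^*(a_i)$, and let $d=V_i^*(a_i)-V_i$. The bill $(1-\lambda)P+\lambda P^*$ is at least $(1-\lambda)P$. By concavity, it offers at least $V_i+\lambda d$. The resulting lower bound on revenue is exact at $\lambda=0$, where its logarithmic derivative is $-1+\beta(1-s_i)d$. Optimality makes this nonpositive. ∎

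We use the following theorem of Simon and Zame (1990). Suppose strategy sets are compact metric spaces, and a payoff correspondence is bounded and upper hemicontinuous with nonempty, convex, compact values. Then some measurable selection from it has a mixed Nash equilibrium.

We allow lotteries over outcomes, so it suffices to show that the allowed outcomes of each task form a nonempty, bounded correspondence with a closed graph in $\mathbf a$.

For perfectly rational users, bills are at most $Q_t$ and best offers are continuous in $\mathbf a$. Take $\mathbf a^n\to\mathbf a$ with winner $j$ and bills $P^n\to P$. In the limit, $j$ has a highest best offer and $P$ offers $R$. This settles the case of a tie. Otherwise, some bill $P^0$ offers more than $R$, so $P^n>P^0$ for large $n$, and hence $P>P^0$. By concavity, every bill above $P$ offers less than $R$.

For $\beta<\infty$, best responses exist because revenue is continuous and vanishes as the bill grows. A negative value has share below $1/2$, so Lemma 9 puts all best responses in $[0,Q_t+2/\beta]$. Revenue is jointly continuous, and it is log-concave in the provider's own bill. Pure equilibria therefore exist by Kakutani's theorem, and their graph is closed. ∎

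### A.2 Proof of Theorem 2

Expectations are over tasks and equilibrium play.

**Lemma 10.** *Fix a task, $B\in(0,1]$ and $v<V_i^*(B)$. There are a bill $g>0$ and an interval $I\subseteq(0,B]$ with $g\,|I|=B\,(V_i^*(B)-v)$ such that, at every ratio $b\in I$, the bill $g$ offers at least $v$ and $V_i^*(b)>v$.*

*Proof.* Choose $x$ with $V_i^*(B)=q_i(x)-x/B$. Set $g=q_i(x)-v>x/B$ and $I=(x/g,B]$. Then $g|I|=Bg-x=B(V_i^*(B)-v)$. For $b\in I$ we have $bg>x$. Thus $q_i(bg)-g\ge v$ and $V_i^*(b)\ge q_i(x)-x/b>v$. ∎

Fix $B\in(0,1)$ and define
$$B_i=\max\{a_i,B\},\qquad A_i=\frac1{B_i}\int_0^{B_i}D_i(b,\mathbf a_{-i})\,db,\qquad y_B(a)=\begin{cases}(1-a)\ell(B),&a\le B,\\ h(a),&a\ge B.\end{cases}$$

**Lemma 11.** *In any equilibrium, under either user model, $\mathbb E[A_i]\le\mathbb E[D_i(\mathbf a)\,y_B(a_i)]$.*

*Proof.* The provider does not gain by switching to a fixed $b<1$ on any set of its own ratios. Hence, for every bounded measurable $\varphi\ge0$,
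$$(1-b)\,\mathbb E[\varphi(a_i)D_i(b,\mathbf a_{-i})]\le\mathbb E[\varphi(a_i)(1-a_i)D_i(\mathbf a)].$$
Take $\varphi=\mathbf 1\{b<B_i\}/B_i$, divide by $1-b$, and integrate over $b\in(0,1)$. ∎

**Reduction to one distribution.** Let $R_i$ be the highest best offer among the options other than $i$. Let $z_i=(V_i^*(B_i)-R_i)^+$ and $z_0=0$. Lemma 10 with $v=R_i$ gives $z_i\le A_i$.

On a given task, let $j$ be an option with the highest best offer, and let provider $o$ maximize $V_o^*(B)$. We have $R_j=R$. If $o=j$, then $V_o^*(B)\le R+z_j$. Otherwise, $R_o$ is the best offer of $j$, which is at most $R+z_j$, and $V_o^*(B)\le R_o+z_o$. In both cases,
$$\max_iV_i^*(B)\le R+\sum_{i\in\{j,o\}}z_i.\tag{2}$$
By Lemma 11,
$$W^*(B)\le\mathbb E\Big[R+\sum_iD_i(\mathbf a)\,y_B(a_i)\Big].\tag{3}$$

We now build a probability measure $\nu$ on $[0,1]$. For each task and price vector, put mass $R$ at $0$, mass $D_i(\mathbf a)$ at each $a_i$, and mass $Q_t-R-\sum_iD_i(\mathbf a)$ at $1$. The last mass is nonnegative because $R+\sum_iD_i(\mathbf a)$ is the expected quality delivered. Take expectations and divide by $Q$.

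The mean of $\nu$ is exactly the loss $1-W/Q$. Since $y_B(0)\ge1$ and $y_B(1)=0$, Eqs. (1) and (3) give $\int y_B\,d\nu\ge1-\kappa/B$ for every $B\in(0,1)$. The next lemma turns this into the bound $\Lambda(\kappa)$.

**Lemma 12.** *Let $\nu$ be a probability measure on $[0,1]$ with mean $L$, and let $\zeta\ge0$. Suppose that $\int y_B\,d\nu\ge1-\zeta-\kappa/B$ for all $B\in(0,1)$. Then $L\le\sqrt{8\kappa}+2\zeta$. If $\zeta=0$, then $L\le\Lambda(\kappa)$.*

*Proof.* Assume $L>0$. The series for $h$ shows that $h$ is concave and that $1-h(a)\ge a/2$.

Move the mass of $\nu$ in $[0,B]$ to the endpoints $0$ and $B$, preserving its mean. This leaves $\int y_B\,d\nu$ unchanged, since $y_B$ is affine there. The mass at $0$ becomes
$$\gamma_B=\int(1-a/B)^+\,d\nu\le1-L.$$
The rest lies in $[B,1]$ and has mean $\bar a_B=L/(1-\gamma_B)$. Let $\Delta_B=(1-\gamma_B)(1-h(\bar a_B))$. Then $\Delta_B\ge L/2$ and $\gamma_B+\Delta_B\le1$.

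Jensen's inequality gives $\int y_B\,d\nu\le\gamma_B\ell(B)+1-\gamma_B-\Delta_B$. Combining this with the hypothesis,
$$\kappa\ge B(\gamma_B+\Delta_B-\zeta)+\gamma_B\ln(1-B).\tag{4}$$

For the first claim, we may assume $L>2\zeta$ and take $B=L/2-\zeta$. We have $\gamma_B\le1-B$ and $B+\ln(1-B)\ge-B^2/(2(1-B))$. So Eq. (4) gives $\kappa\ge B^2-B^2/2$, which is the claim.

Now let $\zeta=0$. If $L=1$, Eq. (4) reads $\kappa\ge B$ for all $B$, and $\Lambda(1)=1$. If $L<1$, consider the continuous function $B\mapsto\Delta_B/(\gamma_B+\Delta_B)$ on $(0,1]$. It is at least $L/2$, and it is below $1$ at $B=1$, where $\gamma_1=1-L$. It therefore has a fixed point in $(0,1)$. At that point, Eq. (4) reads $\kappa\ge\Phi(\gamma_B,\bar a_B)$. Since $L=(1-\gamma_B)\bar a_B$, we get $L\le\Lambda(\kappa)$. ∎

**Behavior of $\Lambda$ for small $\kappa$.** We can write $\Phi=\int_0^\Delta\frac{u}{\gamma+u}\,du$. Since $\gamma+\Delta\le1$,
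$$\Delta^2/2\le\Phi\le\Delta^2/(2\gamma).$$
The left inequality and $\Delta\ge(1-\gamma)a/2$ give $\Lambda(\kappa)\le\sqrt{8\kappa}$. For fixed $a$ and $\gamma\to1$, the right inequality gives
$$\liminf_{\kappa\to0}\frac{\Lambda(\kappa)}{\sqrt{2\kappa}}\ge\frac a{1-h(a)}.$$
This tends to $2$ as $a\to0$, so $\Lambda(\kappa)\sim\sqrt{8\kappa}$.

**Behavior of $\Lambda$ for large $\kappa$.** Let $\kappa<1$ and let $(\gamma,a)$ attain $\Lambda(\kappa)$. Put $u=(1-\gamma)(1-a)$ and $w=1-\Lambda(\kappa)=\gamma+u$. We have $w>0$ because $\Phi(0,1)=1$. Using $\ell(a)\le1+\ln\frac1{1-a}$,
$$1-\kappa\le1-\Phi\le\gamma+\gamma\ln\frac1\gamma+u+u\ln\frac1u\le w\Big(1+\ln\frac2w\Big).$$
Restricting the maximum to $a=1$ gives $\Lambda\ge\Lambda_1$, and thus $1-\kappa\ge w(1+\ln(1/w))$. Together these bounds give $(1-\kappa)/w\sim\ln\frac1{1-\kappa}$ as $\kappa\to1$. ∎

### A.3 Proof of Theorem 3

Say that a provider has *requirement* $c$ on a task if $q(x)=\min\{1,x/c\}$, with $q\equiv1$ for $c=0$. Its best offer at ratio $b>0$ is $(1-c/b)^+$. Against a competing best offer $v\ge0$, its revenue is at most $1-v$, and it is zero if $1-c/b<v$.

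Start from a maximizer in the definition of $\Lambda(\kappa)$, lower $a$ slightly, and perturb $\gamma$. This gives $\gamma,a\in(0,1)$ with $\Phi(\gamma,a)<\kappa$ and $(1-\gamma)a>\Lambda(\kappa)-\varepsilon$.

Fix $\eta\in(0,a)$. Let $Y\in[\eta,a]$ have distribution function $\Pr(Y\le b)=\frac{1-a}{1-b}$ on that interval. Set $d=Y/a$ and $\Delta_\eta=(1-\gamma)\mathbb E[d]$. Let $Z\in[\eta,1)$ be independent of $Y$, with
$$\Pr(Z\le b)=\min\Big\{1,\frac{\gamma(b-\eta^2)}{\Delta_\eta(1-b)}\Big\}\qquad(\eta\le b<1).$$
There are two kinds of tasks.

- With probability $\gamma$, the task is *captive*. Provider 1 has requirement $\eta^2$, and $q_2\equiv0$.
- Otherwise it is *contested*. Provider 1 has requirement $dZ$, and provider 2 has requirement $Y$.

Consider $\mathbf a=(\eta^2,a)$. Since $dZ>\eta^2$, the best offer of provider 1 on contested tasks is zero. Break ties so that provider 1 serves the captive tasks and provider 2 serves the contested ones, all at bill $1$.

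Provider 2 earns $(1-\gamma)(1-a)$. At any ratio $b$, it would earn at most
$$(1-\gamma)(1-b)\Pr(Y\le b)\le(1-\gamma)(1-a).$$

Provider 1 earns $\gamma(1-\eta^2)$. On a contested task it faces the best offer $1-d$. It can earn revenue there only if $b\ge Z$, and then at most $d$. A ratio below $\eta^2$ earns nothing, and a ratio $b\ge\eta^2$ earns at most
$$(1-b)\big(\gamma+\Delta_\eta\Pr(Z\le b)\big)\le\gamma(1-\eta^2).$$

So $\mathbf a$ is an equilibrium. Here $Q=1$, and the loss is $\gamma\eta^2+(1-\gamma)a$.

The planner can give every task to provider 1, so the burden is at most $\gamma\eta^2+\Delta_\eta\mathbb E[Z]$. As $\eta\to0$,
$$\mathbb E[Y]\to\int_0^a\Big(1-\frac{1-a}{1-b}\Big)db=a(1-h(a)),$$
so $\Delta_\eta\to\Delta$. It follows that
$$\Delta_\eta\mathbb E[Z]\to\int_0^{\Delta/(\gamma+\Delta)}\Big(\Delta-\frac{\gamma b}{1-b}\Big)db=\Phi(\gamma,a)<\kappa.$$
A small enough $\eta$ completes the proof. ∎

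### A.4 Proof of Theorem 4

**(i)** Keep the definitions of $R$, $R_i$ and $z_i$. Equation (2) involves only best offers, so it still holds.

Let $\delta_t=\ln(1+\beta NQ_t)/\beta$. Whatever the rivals do in the second stage, an offer of at least $R_i+\delta_t$ has share at least $1-Ne^{-\beta\delta_t}$. A best response earns at least as much as such an offer. Lemma 10 with $v=R_i+\delta_t$ and the bound $Q_tNe^{-\beta\delta_t}\le1/\beta$ give
$$z_i\le A_i+\delta_t+1/\beta.$$
By Jensen's inequality, $\mathbb E[\delta_t]+1/\beta\le\bar\delta:=(1+\ln(1+\beta NQ))/\beta$.

One of the two options with the highest best offers has share at most $1/2$. By Lemma 9, $\max_kV_k\ge R-2/\beta$. The user value $\bar V=\sum_ks_kV_k$ equals $M(\mathbf V)$ minus $1/\beta$ times the entropy of the shares. Hence
$$R\le\bar V+\delta',\qquad\text{where }\delta'=(2+\ln(N+1))/\beta.$$

Build $\nu$ with mass $\bar V+\delta'$ at $0$, mass $s_iP_i$ at $a_i$, and mass $Q_t-\bar V-\sum_is_iP_i$ at $1$. Normalize by $Q'=Q+\delta'$. The mean is $(Q-W)/Q'$. By Eqs. (1) and (2) and Lemma 11,
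$$Q'\int y_B\,d\nu\ge Q-\kappa Q/B-2\bar\delta.$$
Apply Lemma 12 with $\kappa Q/Q'$ in place of $\kappa$ and with $\zeta=(\delta'+2\bar\delta)/Q'$. This gives
$$Q-W\le\sqrt{8\kappa QQ'}+2\delta'+4\bar\delta\le\sqrt{8\kappa}\,Q+4(\delta'+\bar\delta).$$

**(ii)** Rescale money so that $\beta=1$. Define
$$\widehat R_i=\ln\Big(1+\sum_{k\ne0,i}e^{V_k^*(a_k)}\Big),\qquad S_i=\ln\big(1+e^{V_i^*(B_i)-\widehat R_i}\big).$$
An offer of $V_i^*(B_i)-d$ has share at least $(e^{S_i}-1)/(e^{S_i}-1+e^d)$. By Lemma 10, $A_i$ is at least $d$ times this share. Taking $d=\max\{1,S_i\}$ gives $A_i\ge S_i/4$.

Let $j$ be a provider with the largest share. Start from $e^{\widehat R_j}$ and add the terms $e^{V_i^*(B_i)}$ one at a time, beginning with $i=j$. Just before term $i$ is added, the sum is at least $e^{\widehat R_i}$, so its logarithm rises by at most $S_i$. Hence
$$M(\mathbf V^*(B))\le\widehat R_j+\sum_iS_i.$$
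Every provider other than $j$ has share at most $1/2$. By Lemma 9,
$$\widehat R_j\le\ln\Big(1+e^2\sum_{k\ge1}e^{V_k}\Big)\le e^2M(\mathbf V).$$

Build $\nu$ with mass $M(\mathbf V)$ at $0$, mass $s_iP_i$ at $a_i$, and the rest of $M((\sup q_i)_i)$ at $1$. The rest is nonnegative because convexity gives $M(\mathbf V)+\sum_is_iP_i\le M(\mathbf V+\mathbf P)$. After normalization by $\widehat Q$, the mean of $\nu$ is $1-w$, where $w=\widehat W/\widehat Q>0$. Lemma 11 gives $\widehat W^*(B)\le e^2\widehat Q\int y_B\,d\nu$.

We may assume $w<1$ and take $B=1-w$. Since $y_B(a)\le h(a)+(1-a)\ell(B)$, Jensen's inequality gives
$$\int y_B\,d\nu\le2w\,\ell(1-w)\le2w\big(1+\ln(1/w)\big).$$
Equation (1) and the convexity of $M$ give $\widehat W^*\le\widehat W^*(B)+w\widehat Q$. The ratio $\rho=\widehat W^*/\widehat W=(1-\widehat\kappa)/w$ therefore satisfies
$$\rho\le1+2e^2\Big(1+\ln\frac\rho{1-\widehat\kappa}\Big),$$
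which implies the claim. ∎

### A.5 Proof of Theorem 5

Drop the indices and write $U=mG$. For a user with bill $P$ and compute $x$, let $x'$ attain the maximum in the definition of $\omega$. Let $\epsilon=q(x)-q(x')\ge0$, so that $\omega=x-x'-\epsilon$. The total cost of compute is $G-U$, so
$$K:=\mathbb E[s\,(x'+\epsilon)]=G-U-\Omega.$$

**(i)** Fix $r\in(0,1)$ and draw $\xi$ uniformly from $(0,r)$. Let the provider multiply every bill by $1-r+\xi$ and use the ratio $\xi/(1-r+\xi)$. It now spends $\xi P$ and earns $(1-r)P$ per sale.

The user's value does not fall if $\xi P\ge x'$ and $(r-\xi)P\ge\epsilon$. For $P>0$, this event has probability at least $1-(x'+\epsilon)/(rP)$. On it, the user's choice probability is at least $s$. Since profit is never negative, equilibrium implies
$$U\ge(1-r)(G-K/r).$$
Letting $r\to\sqrt{K/G}$ gives $\sqrt U\ge\sqrt G-\sqrt K$. Hence
$$\Omega\le G-U-(\sqrt G-\sqrt U)^2=2(\sqrt m-m)\,G.$$

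**(ii)** Let $g=P-\epsilon$, so that $g-x'=P-x+\omega\ge0$. An informed provider can deviate to a ratio $b$ and bill each user $g$. The user's value does not fall if $bg\ge x'$. Therefore
$$\mathbb E[s\,g\,\mathbf 1\{bg\ge x'\}]\le\min\Big\{G,\frac U{1-b}\Big\}.$$
Integrate over $b\in(0,1)$. The left side becomes $\mathbb E[s(g-x')]=U+\Omega$, and the right side becomes $U+U\ln(G/U)$, read as $0$ if $U=0$.

**Tightness.** Take one provider, whose users buy whenever their value is nonnegative. Let $a=1-m$. In each example below, ratio $a$ and bill $1$ give $G=1$ and $U=m$. We check that this choice is optimal.

For (ii), let the provider observe a requirement $Y$ with $\Pr(Y\le b)=m/(1-b)$ on $[0,a]$. Ratio $b$ earns at most $(1-b)\Pr(Y\le b)\le m$. The waste is $a-\mathbb E[Y]=m\ln(1/m)$.

For (i), let the provider observe nothing. Put $r=1-\sqrt m<a$ and draw $T$ uniformly from $[0,1]$. The user's quality is
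$$q(x)=\begin{cases}0,&x<(r-T)^+,\\1-(T-1+r)^+,&(r-T)^+\le x<a,\\1,&x\ge a.\end{cases}$$
Consider compute $x$ and bill $P$, with profit $z=P-x>0$ per sale. If $x\ge a$, a sale requires $z\le m$. If $x<a$, a sale requires $r-x\le T\le2-r-P$, so profit is at most $z(2\sqrt m-z)^+\le m$. At compute $a$, the waste is at least
$$a-\mathbb E[(r-T)^+]-\mathbb E[(T-1+r)^+]=a-r^2=2(\sqrt m-m).\qquad∎$$

### A.6 Proof of Theorem 6

Under the floor we have $B_i=B$, so all deviations used in Eq. (3) are allowed. That equation becomes
$$W^*(B)\le\mathbb E[R]+\ell(B)\sum_i\mathbb E[U_i]\le\ell(B)\,W.$$
For a single provider without a floor, Lemma 10 with $v=0$ and the inequality $(1-b)\,\mathbb E[D_1(b)]\le\mathbb E[U_1]$ give the same bound for every $B$.

By Eq. (1),
$$\frac WQ\ge\frac{B-\kappa}{-\ln(1-B)}.$$
At $B=\Lambda_1(\kappa)$, the right side equals $1-B$.

For the converse, let $L=\Lambda_1(\kappa)$. Take one provider whose requirement $Y$ satisfies $\Pr(Y\le b)=(1-L)/(1-b)$ on $[0,L]$. The burden is $\mathbb E[Y]=\kappa$. Users obtain zero, so at any ratio $b$ we have $W\le(1-b)\Pr(Y\le b)\le1-L$. ∎

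### A.7 Proof of Theorem 7

Let provider $i$ deviate to the list $B,B^2,\dots,B^k$. On a task with $z_i=V_i^*(B)-R_i>0$, it wins. Choose $x$ attaining $V_i^*(B)$ and let $g=q_i(x)-R_i$, so that $z_i=g-x/B$.

Let $b$ be the smallest listed ratio with $bg\ge x$. At this ratio, the bill $g$ offers at least $R_i$. If $b=B^k$, its profit is $(1-B^k)g$. Otherwise $Bbg<x$, and its profit exceeds $g-x/B$. In both cases the profit is at least $(1-B^k)z_i$.

Equations (1) and (2) now give
$$W\ge(1-B^k)\,W^*(B)\ge(1-B^k)(1-\kappa/B)\,Q=\big(1-\kappa^{k/(k+1)}\big)^2Q.$$

For the lower bound, let $\theta=(\kappa/k)^{1/(k+1)}$. Put $c_l=\theta^l$ for $0\le l\le k$, and $c_{k+1}=0$. A single provider has requirement $c_l$ with probability $p\,\theta^{k+1-l}$ for $l=1,\dots,k+1$, where $p\in[\frac1{k+1},1]$ normalizes. The burden is $pk\theta^{k+1}\le\kappa$.

Any list of $k$ ratios misses one of the $k+1$ intervals $[c_l,c_{l-1})$. Tasks with requirement $c_l$ are then unserved, or served at a ratio of at least $c_{l-1}$. The loss is therefore at least $p\,\theta^{k+1-l}c_{l-1}=p\,\theta^k$.

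It remains to bound $p\,\theta^k$. Let $\theta_0=k^{-1/(k+1)}\ge\theta$. Then
$$p\,\theta^k\ge\kappa^{k/(k+1)}\Big/\sum_{j=0}^k\theta_0^{-j}.$$
This already gives the order $\kappa^{k/(k+1)}$. To obtain the stated constant, we adjust the weights. Take instead $\theta=\kappa^{1/(k+1)}$, give requirement $c_l=\theta^l$ probability $\theta^{k+1-l}/(k+1)$ for $l=1,\dots,k$, and give requirement $0$ the remaining probability, which is at least $1/(k+1)$. The burden is $k\theta^{k+1}/(k+1)\le\kappa$. The same argument shows that every list loses at least $\theta^k/(k+1)=\kappa^{k/(k+1)}/(k+1)$. ∎

### A.8 Proof of Theorem 8

Let $n\ge4/\varepsilon$ be an integer. A task has quality $q(x)=v\min\{1,x/\kappa\}$, where $v$ takes the values $v_l=4^{l-1}$ for $l=1,\dots,n$. Let $\Pr(v\ge v_l)=1/v_l$ for $l<n$, and $\Pr(v=v_n)=2/v_n$. Each value contributes at least $1/2$ to $Q=\mathbb E[v]$. So $Q\ge n/2$, and the burden is $\kappa/Q\le\kappa$.

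Under the ban, compute is at most $\kappa$. At ratio $a>0$, the bill is therefore at most $\pi=\kappa/a$. Tasks with $v>\pi$ pay $\pi$, and tasks with $v<\pi$ accept no positive bill. Ratio $0$ earns nothing.

Any $\pi\le v_{n-1}$ earns at most $\pi\Pr(v\ge\pi)\le1$. A value of $\pi$ just below $v_n$ earns nearly $2(1-\kappa/v_n)>1$. In equilibrium we thus have $\pi>v_{n-1}$ almost surely, and only tasks with $v=v_n$ generate welfare. Hence $W\le2\le4Q/n\le\varepsilon Q$. ∎
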